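# Reusing the random tensor in inexact PAM: sketch-independent accuracy of stable low-tubal-rank fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact proximal alternating minimization (PAM) of Zhao et al. replaces the truncated t-SVD by bilateral random projections without oversampling. Its random tensor can be drawn once or redrawn at every iteration, and the existing one-step error bound does not distinguish the two. We analyze the low-rank iteration, with the sparse part held fixed, and show that the choice is decisive. When the random tensor is reused, the fixed points are the critical points of an explicit volume function. Let $\lambda$ be the proximal parameter and $r$ the tubal rank. At every linearly stable fixed point, all residual singular values of each complex Fourier slice are within the sharp factor $\sqrt{1+\lambda}$ of the optimal ones. In the at most two real slices, this factor holds against rank $r-1$. These bounds need no spectral gap, are independent of the dimensions, and hold whenever the sketched data have full rank. For $r=1$ and $\lambda$ below an absolute constant, the iteration from zero converges almost surely, with the factor $\sqrt{1+\lambda}$ in every slice. For $r\ge2$, stable fixed points exist and almost no starting point converges to an unstable one, but we prove convergence only for tensors with two singular-value levels and small $\lambda$. On these tensors, reuse needs logarithmically many iterations and redrawing needs exponentially many.

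**Keywords:** Tensor tubal rank; Bilateral random projections; Proximal alternating minimization; Maximum volume

## 1. Introduction

A hyperspectral image with mixed noise is commonly modeled as a low-rank tensor plus sparse and Gaussian errors. With the tubal rank of Kilmer and Martin [2], the best low-rank approximation is a truncated tensor singular value decomposition (t-SVD). Computing one at every iteration is expensive. Zhao, Zhang, Jiang, Ng and Zhang [1] therefore replaced it, inside proximal alternating minimization (PAM), by a tensor version of the bilateral random projections (BRP) of Zhou and Tao [3].

A single randomized approximation is well understood, for matrices [4,5] and for the t-SVD [6]. The guarantees depend on the quality of the random test matrix, or *sketch*. Near-optimal accuracy is obtained by oversampling, or by power iterations that keep replacing the sketch [6,7]. Analyses of outer iterations with inexact projections, such as [8,9], rest on the accuracy of each individual projection. Fixed and fresh sketches have been compared for least squares and ridge regression [10,11]. We know of no description of the fixed points of inexact PAM with a reused sketch.

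### 1.1. Problems and motivations

The model of [1] is
$$\min_{\mathcal L,\mathcal S}\ \|\mathcal X-\mathcal L-\mathcal S\|_F^2\quad\text{s.t.}\quad \operatorname{rank}_t(\mathcal L)\le r,\quad \mathcal S\in\mathcal D=\{\|\mathcal S\|_0\le q,\ \|\mathcal S\|_\infty\le c\}.$$
For $\lambda,\mu>0$ and $a=\lambda/(1+\lambda)$, the inexact PAM starts from zero and iterates
$$\mathcal L^{t+1}=\mathrm{BRP}_{\mathcal A}\big((1-a)\mathcal L^t+a(\mathcal X-\mathcal S^t)\big),\qquad \mathcal S^{t+1}=P_{\mathcal D}\Big(\frac{\mathcal S^t+\mu(\mathcal X-\mathcal L^{t+1})}{1+\mu}\Big),\tag{1}$$
where $\mathcal A\in\mathbb R^{n_2\times r\times n_3}$ is Gaussian. Theorem 3 of [1] bounds the error of one call of BRP on a given input. It is not specified whether $\mathcal A$ changes between calls. This leaves two questions.

(1) *Theoretical aspect.* If $\mathcal A$ is drawn once, what does the iteration compute? One call can miss the optimal spectral error by a factor of order $(n/r)^{1/4}$ on $n\times n$ slices (Section 4.1). One might expect reuse to make this error permanent.

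(2) *Computational aspect.* Is it better to redraw $\mathcal A$, so that the errors can average out?

The inexactness enters only through the $\mathcal L$-update. We therefore iterate this update with $\mathcal M=\mathcal X-\mathcal S$ held fixed. Corollary 1 carries the accuracy bounds over to fixed points of the full scheme (1) for small $\mu$.

### 1.2. Contributions

- For all $r$ and $\lambda$, we identify the fixed points under reuse and determine which are linearly stable. In complex Fourier slices, every stable fixed point satisfies $\sigma_j(M-L)\le\sqrt{1+\lambda}\,\sigma_{r+j}(M)$ for all $j$, however poor the sketch is, provided the sketched slice has full rank. In real slices the same holds with $\sigma_{r+j-1}(M)$. The constant is sharp and the index shift is necessary.
- For $r=1$ and $\lambda$ below an absolute constant, we prove convergence from zero with no gap assumption, together with a finite-time bound.
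- We show that fresh sketches stall for a time exponential in an effective rank of the data. For every $r$ and small $\lambda$, this gives an exponential separation in favor of reuse.

Two earlier ideas are related to ours. Locally maximal volume is known to reveal rank in column selection [12], with dimension-dependent constants. Mahoney and Orecchia [13] showed that some approximate eigenvector computations solve regularized problems exactly.

### 1.3. Paper organization

Section 2 fixes notation. Section 3 treats reused and fresh sketches. Section 4 gives examples and discusses the limits of the results. Section 5 concludes.

## 2. Notations and preliminaries

We write $|x|$ for the Euclidean norm, $\hat x=x/|x|$, and $P_V$ for the orthogonal projector onto a subspace $V$ or onto the range of a matrix $V$. Singular values are in decreasing order and padded with zeros. Matrices carry the real inner product $\operatorname{Re}\operatorname{tr}(X^*Y)$.

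The discrete Fourier transform along the third mode turns t-products into slice-wise matrix products. The first Fourier slice, and slice $n_3/2+1$ when $n_3$ is even, range over real matrices. We call them the *real slices*. The other slices come in conjugate pairs and range over complex matrices. We call them the *complex slices*.

The truncated t-SVD $\mathcal M_r$ keeps $r$ singular values in every slice. The tensor spectral norm is the largest singular value over all slices. This norm, the Frobenius norm and the tensor nuclear norm are monotone in the singular values of the slices.

For fixed $\mathcal S$ the slices evolve separately. We thus work with one slice $M\in\mathbb K^{n_1\times n_2}$ of $\mathcal M$ and the corresponding slice $A\in\mathbb K^{n_2\times r}$ of $\mathcal A$, where $\mathbb K=\mathbb R$ or $\mathbb C$. **Throughout, $r<\min(n_1,n_2)$ and $\operatorname{rank}(MA)=r$.** For Gaussian $\mathcal A$, the latter holds almost surely if $\operatorname{rank}M\ge r$.

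**Definition 1** (BRP [1,3]). If $\operatorname{rank}(YA)=r$, put $A_2=YA$, $Y_2=Y^*A_2$ and $Y_1=YY_2$. Then
$$\mathrm{BRP}_A(Y)=Y_1(A_2^*Y_1)^{-1}Y_2^*=Y\,P_{Y^*YA}.$$

This is the form analyzed in [1, Eq. (40)]. (Eq. (28) there updates only the left occurrence of $Y_1$, which would make the output cubic in $Y$.)

**Definition 2** (Stability). Let $\mathcal R$ be the manifold of rank-$r$ matrices over $\mathbb K$. Put
$$\Gamma(L)=\mathrm{BRP}_A(Y)\in\mathcal R,\qquad Y=(1-a)L+aM,$$
whenever $\operatorname{rank}(YA)=r$. A fixed point of $\Gamma$ is *stable* if the real-linear derivative of $\Gamma$ on $\mathcal R$ has spectral radius at most $1$ there. It is *attracting* if the spectral radius is less than $1$.

**Definition 3** (Regularized volume). For an $r$-dimensional subspace of $\mathbb K^{n_1}$ with orthonormal basis $U$, put
$$\Phi(U)=\det(U^*MM^*U)\,\big|\det(U^*MA)\big|^{2\lambda}.$$
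Critical points of $\Phi$ are always taken in the set $\{\Phi>0\}$.

We often use $1-a=1/(1+\lambda)$ and $1/a=1+1/\lambda$. The symbols $C_0,c_0$ denote positive absolute constants.

## 3. Inexact PAM with reused and fresh sketches

### 3.1. Reused sketches and their accuracy analysis

**Theorem 1.** *The map $U\mapsto MP_{M^*U}$ is a bijection from the critical points of $\Phi$ onto the fixed points of $\Gamma$. At a stable fixed point, the Hessian of $\Phi$ is negative semidefinite. For $\mathbb K=\mathbb C$ the converse also holds.*

**Theorem 2.** *Let $L$ be a stable fixed point and let $j\ge1$.*

*(i) If $\mathbb K=\mathbb C$, then*
$$\sigma_j(M-L)\le\sqrt{1+\lambda}\ \sigma_{r+j}(M).\tag{2}$$

*(ii) If $\mathbb K=\mathbb R$, then, with $\kappa_\lambda^2=2+2(1+\lambda)^3/\lambda$,*
$$\sigma_j(M-L)\le\min\big\{\sqrt{1+\lambda}\ \sigma_{r+j-1}(M),\ \kappa_\lambda\,\sigma_{r+j}(M)\big\}.$$

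**Remark 1.** With exact truncation, the iteration from zero converges to $\mathcal M_r$. Theorem 2 thus bounds the total price of inexactness at a stable fixed point by a function of $\lambda$ alone.

The proofs use three lemmas.

**Lemma 1.** *Fixed points of $\Gamma$ and critical points of $\Phi$ both correspond to orthonormal bases in which, after multiplying $A$ on the right by an invertible matrix,*
$$M=\begin{pmatrix}R&0\\WR&F\end{pmatrix},\qquad A=\begin{pmatrix}I\\K\end{pmatrix},\qquad WR+aFK=0,\tag{3}$$
*with $R$ invertible of order $r$. Here $U$ is spanned by the first $r$ basis vectors, and $M-L=\operatorname{diag}(0,F)$.*

*Proof.* Let $L$ be a fixed point, $U=\operatorname{range}(YA)$ and $V=Y^*U$. From $L=YP_V$ we get $L=LP_V$, hence $L=MP_V$. Also $0=P_UY(I-P_V)=aP_UM(I-P_V)$. In bases adapted to $U$ and $V$, the matrix $M$ therefore has the form in (3), and
$$Y=\begin{pmatrix}R&0\\WR&aF\end{pmatrix}.$$
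Since $YA$ has range $U$, both $R$ and the top block of $A$ are invertible, and the bottom block of $YA$ vanishes. This is (3). Conversely, (3) gives $YA=\binom R0$, so $\Gamma(L)=L$, and $L$ determines $U$.

Now take any $U$ with $\Phi(U)>0$ and adapt the bases to $U$ and $M^*U$. The first two identities of (3) then hold. Put $N=W+FKR^{-1}$. Up to an additive constant, $\log\Phi$ at $\operatorname{range}\binom IZ$ equals
$$\log\det\big[(I+Z^*W)RR^*(I+W^*Z)+Z^*FF^*Z\big]+2\lambda\log|\det(I+Z^*N)|-(1+\lambda)\log\det(I+Z^*Z).\tag{4}$$
The linear term is $2\langle Z,W+\lambda N\rangle$. It vanishes identically if and only if $WR+aFK=0$. ∎

At a fixed point, define the self-adjoint real-linear operators
$$\mathsf WZ=WZ^*W,\qquad \mathsf FZ=FF^*Z(RR^*)^{-1},\qquad \Pi(s)=(s-1)I+\mathsf W-\frac{a^2s}{s-1}\,\mathsf F\quad(s\in\mathbb R,\ s\neq1).$$
Then $\mathsf F\succeq0$, and
$$\Pi_+:=\Pi(1+\lambda)=\lambda I+\mathsf W-a\mathsf F,\qquad \Pi_-:=-\Pi(-1-\lambda)=(2+\lambda)I-\mathsf W+\tfrac{\lambda}{2+\lambda}\,a\mathsf F.$$

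**Lemma 2.** *A fixed point is stable if and only if $\Pi_+\succeq0$ and $\Pi_-\succeq0$. It is attracting if both are positive definite.*

*Proof.* Tangent vectors of $\mathcal R$ at $L$ have the form $\begin{pmatrix}\alpha&\zeta\\\beta&W\zeta\end{pmatrix}$. To first order, such a perturbation moves the range of $YA$ to that of $\binom IT$, where
$$T=(1-a)(\beta+W\zeta K)R^{-1}.$$
It moves the row space of $(YA)^*Y$ to that of $(I,\ R^{-1}\zeta')$, where $\zeta'=(1-a)\zeta+aT^*F$. Differentiating $YP_V$ now shows that the image of the tangent vector has components
$$\alpha'=(1-a)\alpha,\qquad \zeta',\qquad \beta'=(1-a)\beta+aF\zeta'^*R^{-*}.$$

Extend all real-linear maps to the complexification. Consider an eigenvalue $(1-a)s$ with $s\ne1$, and put $Z=\lambda T/(s-1)$. The eigenvalue equations read
$$\alpha=0,\qquad\zeta=Z^*F,\qquad\beta R^{-1}=\tfrac{as}{s-1}\,\mathsf FZ.$$
Since $FKR^{-1}=-W/a$, substitution in the formula for $T$ gives $\Pi(s)Z=0$, with $Z\ne0$. These steps are reversible. So $(1-a)s$ is an eigenvalue exactly when $\Pi(s)$ is singular.

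The operator $\Pi(s)$ is positive definite as $s\to+\infty$ and negative definite as $s\to-\infty$. If $\Pi_+$ or $\Pi_-$ has a negative eigenvalue, then $\Pi(s)$ is therefore singular for some real $s$ with $|s|>1+\lambda$. The fixed point is then unstable.

Conversely, let $\Pi(s)Z=0$ with $Z$ of unit norm. Then $s$ is a root of
$$\pi(s)=(s-1)(s-1+w)-a^2\varphi s,\qquad w=\langle Z,\mathsf WZ\rangle\in\mathbb R,\quad\varphi=\langle Z,\mathsf FZ\rangle\ge0.$$
We have $\pi(1)\le0$, and $\Pi_\pm\succeq0$ gives $\pi(\pm(1+\lambda))\ge0$. Both roots are thus real and lie in $[-1-\lambda,1+\lambda]$. They lie in the interior if $\Pi_\pm\succ0$. ∎

*Proof of Theorem 1.* The bijection is Lemma 1. At a critical point $N=-W/\lambda$, so the quadratic term of (4) is
$$\|F^*ZR^{-*}\|_F^2-\tfrac1a\operatorname{Re}\operatorname{tr}\big((Z^*W)^2\big)-(1+\lambda)\|Z\|_F^2=-\tfrac1a\langle Z,\Pi_+Z\rangle.$$
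Lemma 2 gives the second claim. For $\mathbb K=\mathbb C$, replacing $Z$ by $iZ$ changes the sign of $\langle Z,\mathsf WZ\rangle$. Hence $\Pi_+\succeq0$ implies $\mathsf W\preceq\lambda I$, and so $\Pi_-\succ0$. ∎

Fix $j$ with $f=\sigma_j(F)=\sigma_j(M-L)>0$. Let $X_j$ consist of $j$ leading left singular vectors of $F$, and put
$$W_j=X_j^*W,\qquad Q(y)=\lambda|y|^2-af^2|R^{-1}y|^2-|W_jy|^2.$$

**Lemma 3.** *Suppose that*
$$f^2|R^{-1}y|^2+|y'-W_jy|^2\le\kappa^2(|y|^2+|y'|^2)\tag{5}$$
*for all $y'\in\mathbb K^j$ and all $y$ in a $d$-dimensional subspace. Then $f\le\kappa\,\sigma_{d+j}(M)$. Inequality (5) holds with $\kappa^2=1+\lambda$ whenever $Q(y)\ge0$. In particular, (2) follows from*
$$a|F^*x|^2|R^{-1}y|^2+|x^*Wy|^2\le\lambda\qquad\text{for all unit vectors }x,y.\tag{6}$$

*Proof.* Compressing $F$ to its $j$ leading singular pairs turns $M$ into $M_j=\begin{pmatrix}R&0\\W_jR&F_j\end{pmatrix}$, where $F_j\succeq fI$ is diagonal. We have
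$$M_j^{-1}(y,y')=\big(R^{-1}y,\ F_j^{-1}(y'-W_jy)\big).$$
By (5), $M_j$ stretches all vectors of a $(d+j)$-dimensional subspace by at least $f/\kappa$. Hence $\sigma_{d+j}(M)\ge\sigma_{d+j}(M_j)\ge f/\kappa$.

The second claim follows from $|y'-W_jy|^2\le(1+\lambda)|y'|^2+|W_jy|^2/a$. For the last, given a unit $y$, choose a unit $x\in\operatorname{range}X_j$ with $|x^*Wy|=|W_jy|$. Then $|F^*x|\ge f$, and (6) gives $Q(y)\ge0$. ∎

*Proof of Theorem 2.* (i) Test $\Pi_+\succeq0$ on $Z=e^{i\vartheta}xy^*$, with $\vartheta$ chosen so that $\langle Z,\mathsf WZ\rangle=-|x^*Wy|^2$. This gives (6).

(ii) By Lemma 3 with $d=r-1$, the first bound follows if $Q$ has at most one negative eigenvalue. Suppose instead that $Q$ is negative definite on a plane. Choose an orthonormal basis $y_1,y_2$ of this plane with $W_jy_1\perp W_jy_2$, and put
$$x_i=X_jW_jy_i,\qquad s_i=|x_i|,\qquad d_i=\lambda-af^2|R^{-1}y_i|^2<s_i^2.$$
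For $Z=x_1y_2^T-x_2y_1^T$ we have $\langle Z,\mathsf WZ\rangle=-2s_1^2s_2^2$, and therefore
$$0\le\langle Z,\Pi_+Z\rangle\le s_1^2d_2+s_2^2d_1-2s_1^2s_2^2.$$
The right side is negative unless $s_1=s_2=0$. In that case, $Z=xy_1^T$ with a unit $x\in\operatorname{range}X_j$ gives $0\le d_1<0$. Both cases are contradictory.

For the second bound, test $\Pi_\pm\succeq0$ on $Z=xy^T$ with unit $x,y$. With $w=(x^TWy)^2$ and $\varphi=|F^Tx|^2|R^{-1}y|^2$, we obtain
$$a\varphi\le\lambda+w,\qquad w\le2+\lambda+\tfrac{\lambda}{2+\lambda}\,a\varphi.\tag{7}$$
Hence $w\le w_*:=2+2\lambda+\lambda^2$ and $\varphi\le\varphi_*:=(\lambda+w_*)/a$. So (5) holds for all $y$ with $\kappa^2=1+w_*+\varphi_*=\kappa_\lambda^2$. ∎

**Corollary 1.** *If every slice of $\mathcal L$ is a stable fixed point, then*
$$\|\mathcal M-\mathcal L\|\le\min\big\{\sqrt{1+\lambda}\,\|\mathcal M-\mathcal M_{r-1}\|,\ \kappa_\lambda\|\mathcal M-\mathcal M_r\|\big\}$$
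*in the Frobenius, tensor spectral and tensor nuclear norms.*

*Moreover, let $(\mathcal L,\mathcal S)$ be a fixed point of (1) such that $\|\mathcal S\|_0=q$ and no entry of $\mathcal X-\mathcal L$ on the support of $\mathcal S$ has modulus exactly $c$. Then either this bound holds with $\mathcal M=\mathcal X-\mathcal S$, or $(\mathcal L,\mathcal S)$ is linearly unstable for all sufficiently small $\mu$.*

*Proof.* The bound is Theorem 2, applied to each slice. For small $\mu$, the pair remains a fixed point. Near it, the $\mathcal S$-update preserves the support and is smooth, with derivative $O(\mu)$ in $\mathcal L$. As $\mu\to0$, the Jacobian of (1) thus tends to a block triangular matrix having the derivatives of $\Gamma$ among its diagonal blocks. An eigenvalue of modulus greater than $1$ persists for small $\mu$. ∎

### 3.2. Reused sketches and their convergence analysis

We first show that stable fixed points exist and are the only fixed points reached generically.

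**Theorem 3.** *Let $r\ge1$, $\lambda>0$, and $\mathbb K=\mathbb R$ or $\mathbb C$.*

*(i) Every global maximizer of $\Phi$ gives a stable fixed point satisfying (2). For almost every $A$, this fixed point is attracting.*

*(ii) For every $A$ and almost every $L^0\in\mathcal R$, the iterates are defined and do not converge to an unstable fixed point. If $M$ has full column rank, the limit of any convergent run is a fixed point.*

*Proof.* (i) The maximum is positive, since $\Phi(\operatorname{range}MA)>0$, and $\Pi_+\succeq0$ at a maximizer. It suffices to prove (6), which gives both (2) and $\Pi_-\succ0$. For $\mathbb K=\mathbb C$ this was done above.

For $\mathbb K=\mathbb R$, fix unit $x,y$ and put $\rho=x^TWy$ and $\varphi=|F^Tx|^2|R^{-1}y|^2$. If $\rho=0$, then (6) follows from $\Pi_+\succeq0$. Let $\rho\ne0$. By (4), along $Z=txy^T$ the function $\Phi$ is a constant multiple of
$$(e^THe)\,|e^Tg|^{2\lambda},\qquad e=\frac{(1,t)^T}{\sqrt{1+t^2}},\quad H=\begin{pmatrix}1&\rho\\\rho&\rho^2+\varphi\end{pmatrix},\quad g=\binom{1}{-\rho/\lambda}.$$
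This is maximal on the unit circle at $e=(1,0)^T$.

Write this $e$ and $g$ in an orthonormal eigenbasis of $H$. Both coordinates $e_i$ are nonzero, because $\rho\neq0$. Also $e_ig_i\ge0$, since otherwise changing the sign of $e_i$ would increase the function. As $((1+\lambda)I-H)e=\lambda g$, both eigenvalues of $H$ are at most $1+\lambda$. The resulting inequality $\det((1+\lambda)I-H)\ge0$ is (6).

Next, regard the gradient of $\log\Phi$ as a function of $(U,A)$. At a zero, varying $K$ produces every $Z$ with columns in $\operatorname{range}F$. On the orthogonal complement $F^*Z=0$, so (3) gives $\mathsf WZ=0$ and $\Pi_+Z=\lambda Z$. The total derivative is therefore onto. By the parametric transversality theorem, all critical points are nondegenerate for almost every $A$. Then $\Pi_+\succ0$ at a maximizer, and Lemma 2 applies.

(ii) We adapt the usual saddle-avoidance argument [14]. In the chart of $\mathcal R$ given by the first $r$ rows and columns, $\Gamma$ is a real rational map. Near any $L$ with $\operatorname{rank}(LA)=r$, the maps $\Gamma(sL)/s$ tend to $(1-a)L$ in $C^1$ as $s\to\infty$. Hence $\Gamma$ is defined and is a local diffeomorphism outside a null set. So preimages of null sets are null.

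At an unstable fixed point, split the tangent space as $E^u\oplus E^{cs}$, according to whether the eigenvalues have modulus greater than $1$. Use adapted norms and a small convex coordinate neighborhood. If the difference $d$ of two points there satisfies $|d^u|\ge|d^{cs}|$, then so does the difference of their images, and $|d^u|$ grows by a fixed factor greater than $1$. The points whose orbits never leave the neighborhood thus lie in a Lipschitz graph over $E^{cs}$, which is null. Countably many such neighborhoods cover the unstable fixed points. Taking all preimages proves the first claim.

Finally, let $L^t\to L$, and let the projectors in Definition 1 converge to $P$ along a subsequence. Then $L=YP$, so $L=MP$ and $Y=M(P+a(I-P))$. If $M$ is injective, so is $Y$. Thus $\Gamma$ is continuous at $L$, and $\Gamma(L)=L$. ∎

For rank one we can prove convergence from the algorithm's own starting point.

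**Theorem 4.** *There is an absolute constant $\lambda_0>0$ with the following property. Let $r=1$, $\lambda\le\lambda_0$, $L^0=0$, and $\mathbb K=\mathbb R$ or $\mathbb C$. Let $\chi$ be the cosine of the angle between $MA$ and the leading left singular subspace of $M$, and assume $\chi>0$. Then $L^t$ converges to an attracting fixed point satisfying (2). Moreover,*
$$\|M-L^t\|_2\le\sigma_2(M)+C_0\lambda^{1/5}\sigma_1(M)\qquad\text{for all }t\ge C_0\lambda^{-5/2}\log(2/\chi).$$

**Remark 2.** For Gaussian $\mathcal A$, almost surely $\chi>0$ in every nonzero slice. The limit then satisfies $\|\mathcal M-\mathcal L\|\le\sqrt{1+\lambda}\,\|\mathcal M-\mathcal M_1\|$ in the three norms of Corollary 1.

*Proof.* The constants in $O(\cdot)$ are absolute, and $o(1)$ denotes quantities that tend to $0$ with $a$, uniformly in everything else. A prime marks the next iterate.

Choose the singular vectors so that $A$ has nonnegative coordinates, only the first being nonzero within the leading singular subspace. Coordinates in which $MA$ vanishes never occur in the iterates. After dropping them and rescaling, $M$ is positive diagonal with $\sigma_1=1$, and $G=MA$ is a positive unit vector with $G_1=\chi$.

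For $t\ge1$, write $L^t=uv^T$ with $|v|=1$, $v=M\xi$ and $u=M\omega$. At $t=1$, $\xi$ is a positive multiple of $G$ and $\omega=av$. Put
$$\gamma=\langle G,\xi\rangle,\qquad z=u+\lambda G/\gamma,\qquad k=\langle\omega,v\rangle=\langle u,\xi\rangle,\qquad\nu=|\omega|.$$
Then $x:=YA=(1-a)\gamma z$, and the iteration reads
$$\xi^+=\xi+\frac{\lambda z}{\langle u,z\rangle},\qquad\xi'=\frac{\xi^+}{|M\xi^+|},\qquad\omega'=(1-a)\langle v,v'\rangle\,\omega+av'.\tag{8}$$
By induction, $\xi$ and $\omega$ are obtained from $G$ by applying polynomials in $M$ with nonnegative coefficients. Hence all these vectors are positive and $\hat\xi_1,\hat\omega_1\ge\chi$. Also $\omega\ge av$ entrywise, and $a\le k\le\nu\le1$.

*Step 1: $z$ is close to $u$.* Since $x^TL'=x^TY$, we have
$$\langle x,x'\rangle=(1-a)|x|^2+a\langle x,G\rangle\ge(1-a)|x|^2+a^2.$$
Thus $|x'|^2\ge(1-a)^2|x|^2+2(1-a)a^2$. For $a\le1/2$, this gives $|x|^2\ge a/2$ for all $t\ge t_0=\lceil1/a\rceil$. From then on, since $|z-u|/|z|=a/|x|$,
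$$|z-u|\le\varepsilon|z|,\qquad\varepsilon=\sqrt{2a}.\tag{9}$$
In particular $|z|\le2$ and $\gamma=\lambda/|z-u|\ge a$.

*Step 2: the leading singular value is reached.* Let $h=\langle M\hat\omega,\hat\xi\rangle\le1$ and $m=\min\{\hat\xi_1,(1-2\varepsilon)\hat\omega_1\}$. We show that
$$h'<1-3\varepsilon\quad\Longrightarrow\quad m'\ge(1+c_0a^2\varepsilon)\,m.$$

Write $\xi^+/|\xi|=\hat\xi+p\hat z$. By (9), $\hat z_1\ge(1-\varepsilon)\hat\omega_1\ge(1+\varepsilon)m$. Since $z_1\ge\omega_1\ge a\xi_1$ and $\langle u,z\rangle\le2$, the number $P=p\hat z_1/m$ is at least $a^2/2$. Therefore
$$\hat\xi_1'\ge\frac{\hat\xi_1+p\hat z_1}{1+p}\ge m\,\frac{1+P}{1+P/(1+\varepsilon)}\ge(1+c_0a^2\varepsilon)\,m.$$

Next, $\omega'$ is a positive multiple of $\hat\omega+\tilde pv'$, where $\tilde p=\lambda/(\langle v,v'\rangle\nu)\ge a$. Put $\tilde P=\tilde p\,\langle v',\hat\omega'\rangle\ge a^2$. Then $|\hat\omega+\tilde pv'|=\langle\hat\omega+\tilde pv',\hat\omega'\rangle\le1+\tilde P$ and $\tilde pv_1'=\tilde P\hat\xi_1'/h'$. If $h'<1-3\varepsilon$, it follows that
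$$(1-2\varepsilon)\hat\omega_1'\ge m\,\frac{1+(1+\varepsilon)\tilde P}{1+\tilde P}\ge(1+c_0a^2\varepsilon)\,m.$$
This proves the implication. Since $\chi/2\le m\le1$, we have $h\ge1-3\varepsilon$ at some time $t_1\ge t_0$ with $t_1=O(a^{-5/2}\log(2/\chi))$.

*Step 3: a Lyapunov function.* Put
$$\Psi=(1-a)\log h+a\log\langle G,\hat\xi\rangle+\varepsilon\log\nu,\qquad\eta=10\,\varepsilon\log(1/a).$$
Each term of $\Psi$ is nonpositive. Since $\langle G,\hat\xi\rangle=\gamma/|\xi|\ge ah$ and $\nu\ge a$, we have $\Psi\ge-\eta$ at time $t_1$. Let $\psi=\angle(z,\xi)$ and $\phi=\angle(\omega,v')$. We claim that, for $t\ge t_0$,
$$\Psi\ge-\eta\quad\Longrightarrow\quad\Psi'-\Psi\ge\tfrac a2\big(\psi^2+\phi^2+\varepsilon(1-\nu)\big).\tag{10}$$

If $\Psi\ge-\eta$, then $h=1-O(\eta)$. Now $h=\cos\angle(\omega,v)/|\xi|=|M\hat\omega|\cos\angle(u,\xi)$, with $|\xi|\ge1$ and $|M\hat\omega|\le1$. Together with (9), this gives
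$$|\xi|=1+O(\eta),\qquad\angle(\omega,v)=O(\sqrt\eta),\qquad\psi=O(\sqrt\eta).\tag{11}$$
Put $b=\lambda/(k+\lambda)=\langle z-u,\xi\rangle/\langle z,\xi\rangle$. Then $b\le\varepsilon/\cos\psi=o(1)$, so $b=(1+o(1))a/\nu$. Also $0\le b-a\le b(1-k)$.

Put $\theta=\langle u,z\rangle/|z|^2=1+O(\varepsilon)$, and define $e$ by $\theta=(1-b)(1+e)$. By (9),
$$(1-b)e=\Big\langle z-u,\ \frac{\xi}{\langle z,\xi\rangle}-\frac z{|z|^2}\Big\rangle=O(\varepsilon\psi).$$
With $y=b/\theta$, equation (8) gives the exact identities
$$\frac{\langle u,\xi^+\rangle}{\langle u,\xi\rangle}=\frac1{1-b},\qquad\frac{\langle G,\xi^+\rangle}{\langle G,\xi\rangle}=\frac1\theta,\qquad\frac{|\xi^+|^2}{|\xi|^2}=(1+y)^2-(2y+y^2)\sin^2\psi.$$
Replacing $\xi$ by $\xi'$, with $\omega$ unchanged, therefore changes $\Psi$ by
$$\begin{aligned}\Delta_1&=(1-a)\log(1+e)-\log\big(1+(1-b)e\big)+(1+o(1))\,b\psi^2\\&=(b-a)\log(1+e)+O(be^2)+(1+o(1))\,b\psi^2\\&=(1+o(1))\,b\psi^2+O\big(\varepsilon\psi\,b(1-k)\big).\end{aligned}$$

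The angle between $\xi$ and $\xi'$ is $O(b\psi)$. By (11) and $\|M\|_2=1$, so is the angle between $v$ and $v'$. Hence $\phi=O(\sqrt\eta)$, $\tilde p=(1+o(1))b$, and
$$1-k\le1-\nu+O(\phi^2+\psi^2).$$
Since $\tan\angle(\omega',v')=\tan\phi/(1+\tilde p/\cos\phi)$, replacing $\hat\omega$ by $\hat\omega'$ changes $\Psi$ by
$$\Delta_2=(1+o(1))\,b\phi^2.$$
Finally,
$$\nu'\ge\langle\omega',\hat\omega\rangle=\nu+a(1-\nu)-O\big(a(\psi^2+\phi^2)\big),\tag{12}$$
so the last term of $\Psi$ changes by
$$\Delta_3\ge(1-o(1))\,\varepsilon b(1-\nu)-O\big(\varepsilon b(\psi^2+\phi^2)\big).$$
Because $\psi=o(1)$, the sum of the three changes is at least $(1-o(1))\,b\,(\psi^2+\phi^2+\varepsilon(1-\nu))$. As $b\ge a$, this proves (10) for small $\lambda_0$.

*Step 4: the limit.* By (10), $\Psi$ is nondecreasing after $t_1$. Since $\Psi\le0$, we get $\psi,\phi\to0$ and $\nu\to1$. Hence $\xi'-\xi\to0$ and $\omega-v\to0$. The sequence $\xi$ is bounded by (11). Every accumulation point $\xi\ge0$ satisfies
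$$M^2\xi+\lambda G/\gamma=\tau\xi,\qquad\tau=(1+\lambda)/|\xi|^2.$$
The first coordinate shows that $\tau>1$. Thus $\xi=(\lambda/\gamma)(\tau I-M^2)^{-1}G$, and the relations $|M\xi|=1$ and $\langle G,\xi\rangle=\gamma$ give
$$\sum_i G_i^2\,\frac{(1+\lambda)\sigma_i^2-\tau}{(\tau-\sigma_i^2)^2}=0.\tag{13}$$
This equation has finitely many roots, and each determines $\xi$. Since $\xi'-\xi\to0$, the whole sequence converges. By continuity, its limit is a fixed point.

At this fixed point $U=\hat\xi$ and $R^2=|\xi|^{-2}>\sigma_1^2/(1+\lambda)$. Hence $(1+\lambda)R^2I-MM^*\succ0$, also for the original $M$. In the coordinates (3), taking the Schur complement gives
$$aR^{-2}FF^*+WW^*\prec\lambda I.$$
This implies (6) and $\Pi_\pm\succ0$. Lemmas 2 and 3 give the first assertion.

*Step 5: the finite-time bound.* After $t_1$, (12) gives $1-\nu'\le(1-a)(1-\nu)+O(a\eta)$. After another $\lceil a^{-1}\log(1/a)\rceil$ steps, we thus have $1-\nu=O(\eta)$ and $\|L^t-Mvv^T\|_2=O(\sqrt\eta)$. Since $|Mv|\ge1/|\xi|=1-O(\eta)$, Ky Fan's inequality gives, for the original $M$,
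$$\|M(I-vv^T)\|_2^2\le\sigma_1^2+\sigma_2^2-|Mv|^2\le\sigma_2^2+O(\eta).$$
Finally, $\sqrt\eta=O(\lambda^{1/5})$. ∎

### 3.3. Fresh sketches and their failure

**Theorem 5.** *Let $r\ge1$, $\lambda>0$ and $L^0=0$, and use an independent standard Gaussian sketch over $\mathbb K$ at every step. Suppose that*
$$m=\sum_i\sigma_i(M)^4/\sigma_1(M)^4\ge C_0r.$$
*Let $v_1$ be a leading right singular vector of $M$. With probability at least $1-Te^{-c_0m}$, for all $t\le T$,*
$$|L^tv_1|\le a\,\sigma_1(M)/10,\qquad\text{and hence}\qquad\|M-L^t\|_2\ge0.9\,\sigma_1(M).$$

*Proof.* Let $\sigma_1(M)=1$. Condition on the past, and suppose inductively that $\|L\|_2\le2a$. Then $B=Y^*Y/(9a^2)$ has norm at most $1$. Since $\operatorname{rank}L\le r$, we have $\sigma_i(Y)\ge a\sigma_{i+r}(M)$, and so
$$\beta:=\|B\|_F\ge\sqrt{m-r}/9\ge\sqrt m/10.$$
Let $E$ be the span of $\operatorname{range}L^*$ and $v_1$. Then $\|P_EB\|_F\le\sqrt{r+1}$.

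For a fixed unit $y$, both $|BAy|$ and $|P_EBAy|$ are $1$-Lipschitz functions of the Gaussian vector $Ay$. Their second moments are $\beta^2$ and at most $r+1$. By Gaussian concentration, except with probability exponentially small in $m$,
$$\big||BAy|-\beta\big|\le\beta/100,\qquad|P_EBAy|\le\beta/100.$$
Take a union bound over a $\frac14$-net of the unit sphere of $\mathbb K^r$ with at most $9^{2r}$ points. With probability at least $1-e^{-c_0m}$, we get $\sigma_r(BA)\ge\beta/2$ and $\|P_EBA\|_2\le\beta/75$.

On this event, $P=P_{BA}$ satisfies $\|P_EP\|_2\le1/20$. The next iterate $L'=YP$ then obeys
$$\|L'\|_2\le\|L\|_2/20+a\le2a,\qquad|L'v_1|\le\|L'\|_2\,|Pv_1|\le a/10.$$
A union bound over the steps completes the proof. ∎

## 4. Examples

### 4.1. Synthetic data

Let $\sigma>1$. Let $\mathcal M\in\mathbb R^{n\times n\times n_3}$ have first frontal slice $\operatorname{diag}(\sigma I_r,I_{n-r})$ and all other frontal slices zero. Every Fourier slice equals this matrix, so the optimal error in the tensor spectral norm is $1$.

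**Corollary 2.** *Let $\lambda\le\lambda_0$, $n\ge C_0r\sigma^4$ and $\mathcal L^0=0$, and let the sketches have independent standard Gaussian entries.*

*(i) If the sketch is reused, then almost surely $\mathcal L^t$ converges, with limiting spectral error at most $\sqrt{1+\lambda}$. With probability at least $1-\delta$, the error is at most $1+C_0\lambda^{1/5}\sigma$ for all $t\ge C_0\lambda^{-5/2}\log(nn_3/\delta)$.*

*(ii) If the sketch is redrawn, then with probability at least $1-e^{-c_0n/\sigma^4}$ the error is at least $0.9\sigma$ for all $t\le e^{c_0n/\sigma^4}$.*

*Proof.* Part (ii) is Theorem 5 for the first slice, where $m\ge n/\sigma^4$.

For (i), split a slice of the sketch as $A=\binom{A_1}{A_2}$, with $A_1$ of order $r$. Let $(d_i,\ell_i,\ell_i')$, $i\le r$, be the singular values and the left and right singular vectors of $A_2A_1^{-1}$. The range of $A$ is spanned by the vectors $(\ell_i',d_i\ell_i)$. The $r$ planes spanned by $(\ell_i',0)$ and $(0,\ell_i)$ are mutually orthogonal and invariant under $M$.

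By induction, $L^t$ is the direct sum of $r$ rank-one iterations for $\operatorname{diag}(\sigma,1)$, and it vanishes on the orthogonal complement of the planes. Theorem 4 applies to each plane, with $1/\chi\le1+\|A_2\|_2\|A_1^{-1}\|_2$. After normalization, each row of $A_1^{-1}$ has norm distributed as $1/|g|$ for a standard Gaussian $g$, and $\mathbb E\|A_2\|_F^2\le nr$. Hence $1/\chi\le(nn_3/\delta)^{O(1)}$ in all slices, with probability at least $1-\delta$. ∎

For $\sigma=2$ and a small fixed $\lambda$, reuse reaches error $1.1$ in $O(\log(nn_3))$ steps. Redrawing keeps the error at least $1.8$ for $e^{\Omega(n)}$ steps.

Since $L^1=a\,\mathrm{BRP}_A(M)$, Theorem 5 also shows that a single call typically has error at least $0.9\sigma$ for $\sigma$ up to order $(n/r)^{1/4}$. So Theorem 2 cannot be obtained from a one-step spectral bound.

### 4.2. Discussion

**Sharpness of the constants.** Take $r=1$, $w,\varphi>0$, and
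$$M=\begin{pmatrix}1&0\\\sqrt w&\sqrt\varphi\end{pmatrix},\qquad A=\binom{1}{-\sqrt{w/\varphi}\,/a}.$$
Then (3) holds, and $\|M-L\|_2/\sigma_2(M)=\sigma_1(M)$.

Over $\mathbb C$, this fixed point is attracting when $w+a\varphi<\lambda$. Since $\sigma_1(M)^2\ge1+w$, the constant in (2) cannot be lowered.

Over $\mathbb R$, it is attracting when both inequalities in (7) are strict. This is possible with $(w,\varphi)$ arbitrarily close to $(w_*,\varphi_*)$. Since $\sigma_1(M)^2\ge w+\varphi$, the constant $\kappa_\lambda^2$ cannot be lowered by more than $1$. In particular, the index shift in Theorem 2(ii) is necessary.

**The influence of $\lambda$.** In exact PAM the proximal term only damps the iteration. Under reuse it also feeds $L^tA$ back into the sketched data $YA$. This term is large because $L^t$ was built from the same $A$. A fresh sketch is nearly orthogonal to the row space of $L^t$, and the feedback is lost. Under reuse, $\lambda$ is the exponent of the only sketch-dependent factor in $\Phi$, and so it controls the final accuracy.

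**What is not proved.** For $r\ge2$, we do not prove convergence for general tensors, and Theorem 3(ii) does not cover the particular start $\mathcal L^0=0$. We have not computed $\lambda_0$. When $\mathcal S$ also moves, we have only Corollary 1. The results describe the algorithm of [1]; we do not claim that it is faster than subspace or Krylov iteration [7].

## 5. Conclusion

With the sparse part fixed and the random tensor reused, the fixed points of inexact PAM are the critical points of a regularized volume. The stable ones are nearly optimal, with constants that depend only on the proximal parameter and with the loss of one index in the real Fourier slices. For rank one and small $\lambda$, the iteration from zero converges to such a point, and no index is lost. Redrawing the random tensor can delay progress for exponentially many iterations. Convergence at higher rank, and convergence with a moving sparse part, remain open.

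## References

[1] X.-L. Zhao, H. Zhang, T.-X. Jiang, M.K. Ng, X.-J. Zhang, Fast algorithm with theoretical guarantees for constrained low-tubal-rank tensor recovery in hyperspectral images denoising, Neurocomputing 413 (2020) 397–409.

[2] M.E. Kilmer, C.D. Martin, Factorization strategies for third-order tensors, Linear Algebra Appl. 435 (2011) 641–658.

[3] T. Zhou, D. Tao, Bilateral random projections, in: Proc. IEEE Int. Symp. Inf. Theory, 2012, pp. 1286–1290.

[4] N. Halko, P.-G. Martinsson, J.A. Tropp, Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011) 217–288.

[5] E.N. Epperly, R.J. Webber, Sharp analysis of sketched least squares and randomized low-rank approximation, arXiv:2605.19096.

[6] J. Zhang, A.K. Saibaba, M.E. Kilmer, S. Aeron, A randomized tensor singular value decomposition based on the t-product, arXiv:1609.07086.

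[7] C. Musco, C. Musco, Randomized block Krylov methods for stronger and faster approximate singular value decomposition, in: Adv. Neural Inf. Process. Syst., 2015.

[8] S. Becker, V. Cevher, A. Kyrillidis, Randomized low-memory singular value projection, arXiv:1303.0167.

[9] S. Budzinskiy, Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors, arXiv:2308.16097.

[10] J. Lacotte, M. Pilanci, Faster least squares optimization, arXiv:1911.02675.

[11] L. Ma, Q. Li, P. Drineas, The advantages of fresh sketching for ridge regression, arXiv:2609.38565.

[12] M. Gu, S.C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, SIAM J. Sci. Comput. 17 (1996) 848–869.

[13] M.W. Mahoney, L. Orecchia, Implementing regularization implicitly via approximate eigenvector computation, in: Proc. Int. Conf. Mach. Learn., 2011.

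[14] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019) 311–337.
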